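# Mining the k Most Interesting Rules: The Smallest Border and Its Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayardo and Agrawal showed that, for two classes, the support/confidence borders contain a best rule under every convex metric that is minimal at independence. Later work reduced these borders to the vertices of a convex hull. We consider the $k$ best rules, any fixed number $d\ge 2$ of classes, and all quasi-convex metrics, identifying rules that have the same contingency table. We describe the unique smallest set of rules that serves all of these metrics. We then determine its worst-case size for every $k$ and all class sizes, up to factors depending only on $d$. If $V$ is the product of the class sizes, the set has $O(k^{2/(d+1)}V^{(d-1)/(d+1)})$ members, whereas the bound from convex hull layers is linear in $k$. For two classes of sizes $n_1\ge n_2$, the worst-case size is $\Theta(\min\{n_1n_2,\ kn_2,\ (k^2n_1n_2)^{1/3}\})$. The lower bounds are attained by unconstrained conjunctive rules.

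## 1. Introduction

An optimized rule miner needs an interestingness metric, and its user often cannot choose one before seeing some rules. Bayardo and Agrawal [4] proposed mining a single set of rules that serves many metrics. Their Theorem 3.8 concerns two classes and convex metrics that are minimal when antecedent and consequent are independent. It places a best rule for each such metric on the upper or the lower support/confidence border. These borders were small in their experiments, but they can have size linear in the number of records.

For a single best rule, the right set is now well understood. Represent a rule by the numbers of records it covers in the $d$ classes. A convex metric is maximized at a vertex of the convex hull of these points [7,12,14]. By Andrews' theorem [2] there are $O(V^{(d-1)/(d+1)})$ vertices, where $V$ is the product of the class sizes.

Users usually want a list of $k$ rules, and the second best rule need not be a vertex. The standard remedy keeps $k$ successive hull layers [5], which gives the bound $O(kV^{(d-1)/(d+1)})$. We know of no better bound in terms of $k$ and $V$, apart from the trivial $O(V)$.

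In this paper we show that the cost of a longer list is sublinear in $k$. Counting one rule per contingency table, the rules that must be kept form a set that we call the *$k$-border*, and its size is

$$O\big(k^{2/(d+1)}\,V^{(d-1)/(d+1)}\big).$$

This saves a factor of $k^{(d-1)/(d+1)}$ over the layer bound. For two classes of sizes $n_1$ and $n_2$, the size is at most $10(k^2n_1n_2)^{1/3}$. The proof extends Andrews' theorem from the vertices of a lattice polytope to the points of halfspace depth at most $k$ in an arbitrary finite set of lattice points.

Our main result, Theorem 3.9, refines this bound for unequal classes and matches it by a construction for every $k$ and all class sizes. Throughout, implied constants depend only on $d$. We also show how a miner can maintain the $k$-border, and how support and confidence thresholds can be picked after mining from lists fixed beforehand. Our bounds concern the number of rules kept, not the time needed to find them.

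## 2. Preliminaries

### 2.1 Problem Statement

As in [4], we are given a data-set $D$, a finite set $U$ of conditions, and a set $N$ of constraints on rules. An antecedent is a set $A\subseteq U$, read as a conjunction or as a disjunction according to the instance. The empty antecedent is always true.

The records are divided into $d\ge2$ classes of sizes $n_1\ge\dots\ge n_d\ge1$. We write

$$n=(n_1,\dots,n_d),\qquad V_j=n_1\cdots n_j,\qquad V=V_d,\qquad X=\prod_{i=1}^d[0,n_i].$$

The *stamp point* $\sigma(A)\in X\cap\mathbb Z^d$ lists the number of records of each class that satisfy $A$. It determines the contingency table of the rule. Let $S$ be the set of stamp points of the rules that satisfy $N$. Rules with the same stamp point are treated as equivalent, and all counts below are counts of distinct stamp points.

The *diagonal* $\Delta$ is the segment from $0$ to $n$. An antecedent is independent of the class exactly when its stamp point lies on $\Delta$.

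A function $f:X\to[-\infty,\infty]$ is *quasi-convex* if every set $\{z:f(z)<\tau\}$ is convex. Let $Z$ be either $\emptyset$ or $\Delta$. A *$Z$-metric* is a quasi-convex function that takes its minimum value at every point of $Z$. Thus the $\emptyset$-metrics are all quasi-convex functions, and they include every metric named in [4] (see Appendix A). The $\Delta$-metrics include the convex functions of [4, Theorem 3.8].

A *top-$k$ set* of a finite set $F$ under $f$ is a subset $T$ of size $\min(k,|F|)$ such that $f(z)\ge f(z')$ for all $z\in T$ and $z'\in F\setminus T$.

**PROBLEM (UNIVERSAL TOP-$k$ RULE MINING):** Given an integer $k\ge1$, find a set $R\subseteq S\setminus Z$ that contains a top-$k$ set of $S\setminus Z$ under every $Z$-metric.

We call such a set *$k$-universal*. Points of $Z$ are left out because every $Z$-metric gives them the worst possible score.

Our lower bound needs only a small family of metrics. For a linear function $\ell$, define the *cost gain*

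$$g_\ell(z)=|\ell(z)|+|\ell(n-z)|-|\ell(n)|.$$

Suppose one of two actions must be chosen, and the coefficients of $\ell$ are the differences between their costs in each class. Then $g_\ell$ is twice the cost saved by testing the antecedent before choosing. Every cost gain is a convex $\Delta$-metric.

### 2.2 Previous Results on Universal Sets of Rules

Fukuda et al. [7] optimize entropy over the convex hull of stamp points. Morishita and Sese [13] use convexity to prune the search for conjunctions, and Nijssen and Kok [15] treat several classes. Nijssen, Guns and De Raedt [14] mine the whole convex hull for two classes. Mampaey et al. [12] study the size of such hulls in any dimension. The underlying lattice bounds go back to Jarník [10] and Andrews [2], and Dillon [6] gives a recent exposition. We claim no new upper bound for $k=1$.

For ranked database queries, Chang et al. [5] store convex hull layers. Xin, Chen and Han [20] instead group tuples by their best rank under linear queries. That rank is a form of Tukey's halfspace depth [19], and our $k$-border adapts the same idea. Our main contribution is the determination of its size.

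In a different direction, Yang et al. [21] describe the subgroups of largest Kullback–Leibler divergence at every support threshold, under a partition model of the population.

Our proofs borrow three ideas:

- Repeatedly removing a small approximating subset is the peeling method that Agarwal, Har-Peled and Yu [1] use to construct robust coresets.
- Reisner, Schütt and Werner [16] connect volume approximation of polytopes with Andrews' theorem.
- Lattice points on a paraboloid are the usual extremal example for that theorem [6]. We thicken the paraboloid and tilt it at random.

The exponent $2/(d+1)$ also governs the volume covered by small caps of a convex body [3]. That result concerns the uniform measure on the body, while $S$ may be any set of lattice points in $X$.

### 2.3 Volume

Let $T\subset\mathbb Z^d$ be finite and nonempty, with affine hull of dimension $j$. Its *normalized volume* $\operatorname{nvol}(T)$ is $j!$ times the $j$-dimensional volume of $\operatorname{conv}T$, measured so that a fundamental cell of $\mathbb Z^d\cap\operatorname{aff}T$ has volume $1$. A single point has normalized volume $1$. Triangulating $\operatorname{conv}T$ shows that $\operatorname{nvol}(T)$ is a positive integer.

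We use two classical results. The second is needed only in Section 4.

**FACT 2.1** (see [8,11]): For each $j\ge2$ there is a constant $a_j$ with the following property. For every convex body $K\subset\mathbb R^j$ and integer $m\ge j+1$, some $m$ points of $K$ have a convex hull of volume at least $(1-a_jm^{-2/(j-1)})\operatorname{vol}K$.

In the plane, Sas [17] gives the fraction $\frac m{2\pi}\sin\frac{2\pi}m$, so we take $a_2=2\pi^2/3$. We may also assume $a_2\le a_3\le\cdots$.

**FACT 2.2** (Stanley [18]): For $T$ as above, there are integers $\delta_0,\dots,\delta_j\ge0$ with sum $\operatorname{nvol}(T)$ such that, for every integer $m\ge1$, the dilate $m\operatorname{conv}T$ contains exactly $\sum_{r=0}^j\delta_r\binom{m+j-r}{j}$ lattice points.

## 3. Depth-Optimality

### 3.1 Definition

**DEFINITION ($k$-BORDER):** The *$k$-border* $B_k^Z(S)$ consists of the points $z\in S$ for which some closed halfspace contains $z$, misses $Z$, and contains at most $k$ points of $S$.

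We write $B(S)$ or $B$ when the parameters are clear. To state its size, put

$$\eta=\min\Big\{1,\ \min_{1\le j\le d}(k/V_j)^{2/(j+1)}\Big\},\qquad \Phi_k(n)=\eta V.$$

The term $j=d$ gives $\Phi_k(n)\le k^{2/(d+1)}V^{(d-1)/(d+1)}$, with equality when the classes have equal sizes and $k\le V$. For two classes,

$$\Phi_k(n)=\min\{n_1n_2,\ kn_2,\ (k^2n_1n_2)^{1/3}\}.$$

### 3.2 Theoretical Implications

We first show that the $k$-border is the smallest $k$-universal set, and then bound its size from above and below. No general position is assumed.

**LEMMA 3.1:** Let $K\supseteq Z$ be convex. If some point of $S\setminus K$ is not in $B$, then at least $k$ points of $B$ lie outside $K$.

*Proof:* Let $z$ be such a point, and let $W=\operatorname{conv}(Z\cup(S\cap K))$. This is a compact, possibly empty, subset of $K$, so $z\notin W$. The linear functions $\ell$ that are larger at $z$ than everywhere on $W$ form a nonempty open set. Choose a nonzero one that is injective on $S$.

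The halfspace $\{\ell\ge\ell(z)\}$ misses $Z$ and $S\cap K$. Since $z\notin B$, it contains more than $k$ points of $S$. Let $z'$ be any of the $k$ points among them with the largest values of $\ell$. Then $z'\notin K$, and the halfspace $\{\ell\ge\ell(z')\}$ shows that $z'\in B$. □

**LEMMA 3.2:** A set $R\subseteq S\setminus Z$ is $k$-universal if and only if $B\subseteq R$.

*Proof:* Let $k'=\min(k,|S\setminus Z|)$. Lemma 3.1 with $K=Z$ gives $|B|\ge k'$. Given a $Z$-metric $f$, let $T$ consist of $k'$ best points of $B$.

Suppose that $f(z)>f(z')$ for some $z\in S\setminus(Z\cup T)$ and $z'\in T$. Then $z\notin B$. The convex set $K=\{f<f(z)\}$ contains $Z$, because $f(z)$ is not the minimum of $f$. By Lemma 3.1, at least $k$ points of $B$ score at least $f(z)$, and hence more than $f(z')$. This contradicts $z'\in T$. So $T$ is a top-$k$ set of $S\setminus Z$, and $B$ is $k$-universal.

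For the converse, note that if at most $k$ points of $S$ score at least $f(z)$, where $z\in S\setminus Z$, then every top-$k$ set contains $z$. Let $z\in B$ be witnessed by the halfspace $H=\{\ell\ge a\}$. Choose $a'<a$ that exceeds every value of $\ell$ on the compact set $Z\cup(S\setminus H)$. Then $f=\max(0,\ell-a')$ is a convex $Z$-metric. It is positive at $z$ and at no more than $k$ points of $S$ in all. Every $k$-universal set therefore contains $z$. □

The next observation shows that Lemma 3.2 refines the location of the best rule given in [4].

**OBSERVATION 3.3:** For two classes, every point of $B_1^\Delta(S)$ lies on the upper or the lower support/confidence border.

*Proof:* Write $z=(x,y)$, where $y$ is the support and $y/(x+y)$ the confidence. The upper border consists of the points that are Pareto optimal for high support and high confidence. The lower border is defined likewise with low confidence.

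If $y=0$, no rule has lower confidence, and any rule with more support has higher confidence. So $z$ is on the lower border.

If $y>0$, let $\{\ell\ge a\}$ witness $z\in B_1^\Delta(S)$, with $\ell(x,y)=w_1x+w_2y$. This halfspace misses the origin, so $\ell(z)>0$. Suppose $w_1\le0$, and let $z'=(x',y')\in S$ have at least the support and confidence of $z$. Then $x'\le xy'/y$, so $\ell(z')\ge(y'/y)\ell(z)\ge\ell(z)$. This forces $z'=z$, so $z$ is on the upper border. If $w_1>0$, the same argument with the confidence inequality reversed places $z$ on the lower border. □

The borders of [4] can be much larger. With two classes of $\nu$ records each, take nested conditions with stamp points $(i,i+1)$ for $0\le i<\nu$. All $\nu$ points are on the upper border. They are collinear, so at most two are on the $1$-border.

We turn to the upper bound. Its starting point is that lost volume controls the number of lost lattice points.

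**LEMMA 3.4:** Let $\emptyset\ne Q\subseteq T\subset\mathbb Z^d$, with $T$ finite. Then:

(1) $\operatorname{nvol}(Q)\le\operatorname{nvol}(T)$;

(2) if $\operatorname{aff}Q=\operatorname{aff}T$, then $|T\setminus\operatorname{conv}Q|\le\operatorname{nvol}(T)-\operatorname{nvol}(Q)$;

(3) $|T|\le\operatorname{nvol}(T)+d$.

*Proof:* For (1), add the points of $T\setminus Q$ one at a time. A point in the current affine hull does not decrease the volume. A point outside it creates a pyramid, whose normalized volume is that of its base times its lattice height, a positive integer.

For (2), use induction on $|T\setminus\operatorname{conv}Q|$, the case $0$ being trivial. Otherwise some vertex $z$ of $\operatorname{conv}T$ lies outside $\operatorname{conv}Q$. Deleting $z$ from $T$ preserves the affine hull and strictly shrinks the convex hull. The integer $\operatorname{nvol}(T)$ therefore drops by at least $1$.

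For (3), let $Q\subseteq T$ be the vertex set of a simplex that spans $\operatorname{aff}T$ and has least volume among such simplices. It contains no further point of $T$, since that point would give a smaller one. Now (2) gives $|T|\le(d+1)+\operatorname{nvol}(T)-1$. □

**LEMMA 3.5:** For every finite nonempty $T\subset\mathbb Z^d$ and integer $m\ge d+1$, there is a set $Q\subseteq T$ with $|Q|\le m$ and

$$|T\setminus\operatorname{conv}Q|\le a_d\operatorname{nvol}(T)\,m^{-2/(d-1)}.$$

*Proof:* Let $j$ be the dimension of $\operatorname{aff}T$. If $j\le1$, take the extreme points of $T$. Otherwise choose $m$ points of $\operatorname{conv}T$, with repetition allowed, whose hull has the largest $j$-dimensional volume. This volume is positive.

Hold all but one of the points fixed. The volume is then a convex function of the remaining point. Indeed, if the fixed points span dimension $j$, it is a constant plus a sum of positive parts of affine functions, one for each facet. If they span dimension $j-1$, it is the absolute value of an affine function. Otherwise it is zero.

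We can therefore move the points, one at a time, to vertices of $\operatorname{conv}T$ without losing volume. This yields $Q\subseteq T$ with $\operatorname{aff}Q=\operatorname{aff}T$. Apply Fact 2.1 and Lemma 3.4(2), noting that $a_jm^{-2/(j-1)}\le a_dm^{-2/(d-1)}$. □

Call a finite set $T$ *$k$-shallow* if each of its points lies in a closed halfspace that contains at most $k$ points of $T$. Every $k$-border is $k$-shallow. The case $k=1$ of the following lemma is Andrews' theorem.

**LEMMA 3.6:** Let $d\ge2$, let $T\subset\mathbb Z^d$ be nonempty and $k$-shallow, and let $v=\operatorname{nvol}(T)$. For every integer $m\ge d+1$,

$$|T|\le 2km+2a_d\,v\,m^{-2/(d-1)}.\tag{1}$$

Consequently $|T|\le b_d\,k^{2/(d+1)}v^{(d-1)/(d+1)}$, where $b_d=4(d+1)+2a_d$.

*Proof:* Put $T_1=T$. For $i=1,\dots,2k$, obtain $Q_i\subseteq T_i$ from Lemma 3.5 and put $T_{i+1}=T_i\setminus Q_i$. At most $2km$ points are removed, so (1) holds if some $T_i$ is empty.

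Otherwise consider $z\in T_{2k+1}$, with a halfspace that contains $z$ and at most $k$ points of $T$. The sets $Q_i$ are disjoint, so the halfspace misses at least $k$ of them. It then also misses their convex hulls. Thus $z\in T_i\setminus\operatorname{conv}Q_i$ for at least $k$ values of $i$. Summing over $z$, and using $\operatorname{nvol}(T_i)\le v$, we get

$$k\,|T_{2k+1}|\le\sum_{i=1}^{2k}|T_i\setminus\operatorname{conv}Q_i|\le 2k\,a_d\,v\,m^{-2/(d-1)}.$$

This proves (1).

If $v\ge k$, the second claim follows by taking $m=(d+1)\lceil(v/k)^{(d-1)/(d+1)}\rceil$. If $v<k$, Lemma 3.4(3) gives $|T|\le(d+1)v\le(d+1)k^{2/(d+1)}v^{(d-1)/(d+1)}$. □

**LEMMA 3.7:** Every $k$-shallow set $T\subseteq X\cap\mathbb Z^d$ has $O(\Phi_k(n))$ points. If $d=2$, then also $|T|\le10(k^2n_1n_2)^{1/3}$.

*Proof:* We obtain one bound for each term in the definition of $\eta$. First, $|T|\le\prod_i(n_i+1)\le2^dV$.

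Next fix $1\le j\le d$, and divide $T$ into at most $2^dV/V_j$ slices according to the last $d-j$ coordinates. Each slice is a $k$-shallow subset of $\mathbb Z^j$. If $j=1$, it has at most $2k$ points. If $j\ge2$, its normalized volume is at most $j!\,V_j$ by Lemma 3.4(1), so it has $O(k^{2/(j+1)}V_j^{(j-1)/(j+1)})$ points by Lemma 3.6. In both cases

$$|T|=O\big(V(k/V_j)^{2/(j+1)}\big).$$

For $d=2$, let $\rho=(V/k)^{1/3}$, so that the claim reads $|T|\le10k\rho$. If $\rho<1$, then $|T|\le4V\le4k\rho$. Otherwise take $m=\lceil3\rho\rceil=3\rho r$, where $1\le r\le4/3$. Since $v\le2V$ and $4a_2<27$, inequality (1) gives

$$|T|\le 2km+27V/m^2=3k\rho\,(2r+r^{-2})\le3k\rho\,\big(\tfrac83+\tfrac9{16}\big)<10k\rho.\qquad\square$$

The lower bound must meet two requirements besides having many shallow points. Conjoining conditions must not create rules that displace the intended ones, and the witnessing halfspaces must miss the diagonal. The region above an increasing paraboloid meets both.

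**LEMMA 3.8:** For every $k$ and $n$ there is a conjunctive instance, with class sizes $n$ and no constraints, that has $\Omega(\Phi_k(n))$ stamp points $z$ with the following property: for some cost gain $g$, we have $g(z)>0$, and at most $k$ points of $S$ score at least $g(z)$. The same holds for disjunctive instances.

*Proof:* Call a point with this property *forced*. Put

$$\lambda=8d,\qquad\gamma=\frac1{2^{d+2}\lambda},\qquad h=\gamma\eta n_1.$$

If $n_1<16\lambda$, then $\Phi_k(n)\le(16\lambda)^d$, so one forced point is enough. Use a single condition that holds on one record. Its stamp point $z$ is off the diagonal, and any $\ell$ with $\ell(n)=0\ne\ell(z)$ shows that it is forced. From now on assume $n_1\ge16\lambda$. Then

$$1+h\le n_1/(8\lambda).\tag{2}$$

*The instance.* Write points as $(s,p)$, where $s$ is the first coordinate and $p=(p_2,\dots,p_d)$. Let $G$ be the set of integer vectors $p$ with $0\le p_i\le n_i$. For parameters $\beta\in[0,1]$ and $\theta\in[0,1/\lambda]^{d-1}$, to be chosen later, define

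$$\psi(p)=\frac{n_1}{\lambda}\sum_{i=2}^d\Big(\frac{p_i}{n_i}\Big)^2,\qquad q(p)=\beta+\theta\cdot p+\psi(p),$$

$$S_0=\{(s,p)\in\mathbb Z\times G:\ q(p)\le s\le n_1/2\}.$$

On $G$, the function $q$ is nondecreasing in each coordinate and satisfies $0\le q\le1+n_1/4$. Hence $S_0\subseteq X$, and $S_0$ is closed under coordinatewise minimum.

Number the records within each class. For each $z\in S_0$, introduce a condition that holds on exactly the first $z_i$ records of class $i$, for every $i$. The stamp point of a nonempty conjunction is the coordinatewise minimum of those of its conditions. Therefore $S=S_0\cup\{n\}$.

*The metrics.* Define the *excess* $e(s,p)=s-q(p)$. Call $z=(s,p)\in\mathbb Z\times G$ a *candidate* if $0\le e(z)\le h$ and $p_2\ge n_2/2$. By (2), candidates belong to $S_0$. Given a candidate $z$, let

$$\ell(s',p')=\nabla q(p)\cdot p'-s'.$$

Since $\nabla q(p)\cdot p=\theta\cdot p+2\psi(p)$, we have

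$$\ell(z)=\psi(p)-\beta-e(z)\ge\frac{n_1}{4\lambda}-1-h>0.$$

Also $\ell(n)\le3(d-1)n_1/\lambda-n_1<-n_1/2$, while $\ell\ge-n_1/2$ on $S_0$. Thus $\ell(n-z')<0$ for every $z'\in S_0$, and so $g_\ell(z')=2\max(0,\ell(z'))$. In addition, $g_\ell(n)=0$.

It follows that $g_\ell(z)>0$, and that the points of $S$ scoring at least $g_\ell(z)$ are the points $z'=(s',p')\in S_0$ with $\ell(z')\ge\ell(z)$. Expanding the quadratic $q$ about $p$ gives

$$\ell(z)-\ell(z')=e(z')-e(z)+\psi(p'-p).$$

Each such point therefore satisfies

$$0\le e(z')\le h\quad\text{and}\quad\psi(p'-p)\le h.\tag{3}$$

The second inequality implies $|p'_i-p_i|\le n_i\sqrt\eta/4$ for all $i\ge2$. So it holds for at most

$$M=2^{d-1}\prod_{i=2}^d\max(1,n_i\sqrt\eta)$$

vectors $p'\in G$. Let $j\ge2$ be the last index with $n_j\sqrt\eta\ge1$, or let $j=1$ if there is none. By the definition of $\eta$,

$$hM=2^{d-1}\gamma\,V_j\,\eta^{(j+1)/2}\le2^{d-1}\gamma k=\frac k{8\lambda}.\tag{4}$$

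*The case $h\ge1$.* Take any $\beta$ and $\theta$. For each $p$, the number of integers $s$ with $0\le e(s,p)\le h$ is between $h/2$ and $2h$. By (4), at most $2hM\le k$ points satisfy (3), so every candidate is forced. At least half the vectors in $G$ have $p_2\ge n_2/2$. There are thus at least $h|G|/4$ forced points.

*The case $h<1$.* Choose $\beta$ and the $\theta_i$ independently and uniformly from their ranges. Say that $p\in G$ is *hit* if $[q(p),q(p)+h]$ contains an integer. That integer is then unique. Because $\beta$ is uniform, each $p$ is hit with probability $h$.

Two distinct vectors $p,p'$ are both hit with probability at most $\lambda h^2$. To see this, choose $i$ with $p_i\ne p'_i$ and fix the other coordinates of $\theta$. The map

$$(\beta,\theta_i)\mapsto(\beta+p_i\theta_i,\ \beta+p'_i\theta_i)$$

has an integer matrix with nonzero determinant, so it preserves the uniform measure on $(\mathbb R/\mathbb Z)^2$. If $\theta_i$ were uniform on $[0,1]$, the probability would therefore be $h^2$. Conditioning on $\theta_i\le1/\lambda$ multiplies it by at most $\lambda$.

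Now fix $p$ with $p_2\ge n_2/2$, and condition on its being hit. By (4), the expected number of other hit vectors $p'$ with $\psi(p'-p)\le h$ is at most $\lambda hM\le k/8$. By Markov's inequality, with probability at least $1/2$ there are at most $k-1$ of them. In that event the candidate over $p$ is forced, by (3). The expected number of forced points is thus at least $h|G|/4$, and some choice of $\beta$ and $\theta$ gives at least this many.

In both cases the count is at least $h|G|/4\ge\gamma\Phi_k(n)/4$.

For disjunctions, negate every condition. This replaces the stamp point $z$ of each nonempty antecedent by $n-z$. Every cost gain satisfies $g(n-z)=g(z)$ and $g(n)=0$, so forced points become forced points. □

Lemmas 3.2, 3.7 and 3.8 together give our main result.

**THEOREM 3.9:** For each $d\ge2$ there are constants $c_d,c'_d>0$ such that the following hold for every $k\ge1$, all class sizes $n_1\ge\dots\ge n_d\ge1$, and both $Z=\emptyset$ and $Z=\Delta$.

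(1) In every instance, with any constraints, the $k$-border is $k$-universal and is contained in every $k$-universal set.

(2) The $k$-border has at most $c_d\Phi_k(n)\le c_d\,k^{2/(d+1)}V^{(d-1)/(d+1)}$ points. For $d=2$ it has at most $10(k^2n_1n_2)^{1/3}$ points.

(3) There are unconstrained instances, both conjunctive and disjunctive, in which the $k$-border has at least $c'_d\Phi_k(n)$ points. In these instances, that many points are needed even to contain a top-$k$ set under every cost gain.

*Proof:* Part (1) is Lemma 3.2. Part (2) is Lemma 3.7 applied to the $k$-border. For (3), a forced point has positive cost gain, so it lies outside $\Delta$. It belongs to every top-$k$ set under that cost gain, and hence to the $k$-border by (1). Now apply Lemma 3.8. □

Convex hull layers cannot attain this bound. Take two classes of size $\nu$, and let $S$ be the full grid $X\cap\mathbb Z^2$. It is closed under coordinatewise minimum, so it arises from conjunctions as above. The grid has $\Theta(\nu^{4/3})$ layers [9]. When $k$ is the number of layers, the first $k$ layers hold all $(\nu+1)^2$ points, while the $k$-border has $O(\nu^{14/9})$.

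### 3.3 Practical Implications for Mining Conjunctions

A miner can find the $k$-border without storing $S$, because discarded points are never needed again.

**OBSERVATION 3.10:** If $B(S)\subseteq R\subseteq S$, then $B(R)=B(S)$.

*Proof:* The inclusion $B(S)\subseteq B(R)$ is immediate. Suppose that $z\in B(R)\setminus B(S)$ is witnessed in $R$ by a halfspace $H$. Lemma 3.1, applied to the complement of $H$, gives $k$ points of $B(S)$ in $H$. Together with $z$, these make $k+1$ points of $R$ in $H$, a contradiction. □

Consider the set-enumeration search used in [4]. Start with $R=\emptyset$. Whenever a rule satisfying the constraints is enumerated, with stamp point $z$, replace $R$ by $B(R\cup\{z\})$, keeping one rule for each point.

Let $E$ be the set of stamp points processed so far. Since $B(E\cup\{z\})\subseteq B(E)\cup\{z\}$, Observation 3.10 and induction give $R=B(E)$ after every update. So the bound of Theorem 3.9(2) holds for $R$ throughout the search.

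Pruning can use the bounding boxes of [13,14]. The antecedents below a search node lie between two sets $A\subseteq A'$, so their stamp points lie in the box with opposite corners $\sigma(A')$ and $\sigma(A)$. Prune the node if every closed halfspace that misses $Z$ and contains a corner of this box contains at least $k$ points of $R$.

To see that this is safe, let $z\in S\setminus E$ lie in the box. Any halfspace containing $z$ contains a corner. If it also misses $Z$, it contains $z$ and $k$ points of $R$. Hence $z\notin B(S)$. At termination we therefore have $B(S)\subseteq E\subseteq S$, and the output is $B(S)$ by Observation 3.10.

The search may still take exponential time, and we have not evaluated it experimentally.

## 4. Cell-Optimality

### 4.1 Definition

Theorem 3.9 allows any constraints that are fixed before mining. For metrics that increase with support and confidence, the upper border of [4] also allows minimum support and confidence to be changed afterwards. We now obtain a version of this property for all quasi-convex metrics, provided the possible thresholds are listed in advance.

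Partition $X$ into $t$ pairwise disjoint convex sets $X_1,\dots,X_t$, called *cells*. They need not be closed or full-dimensional. The *cell border* is

$$B^*=\bigcup_{c=1}^tB_k^\emptyset(S\cap X_c).$$

For example, $a$ support thresholds and $b$ confidence thresholds for a fixed consequent give at most $(a+1)(b+1)$ cells. Any choice of minimums from these lists selects a union of cells.

### 4.2 Theoretical Implications

**THEOREM 4.1:** Let $Y$ be a union of cells, and let $f$ be quasi-convex on each cell. Then $B^*$ contains a top-$k$ set of $S\cap Y$ under $f$. Moreover,

$$|B^*|=O(\Phi_{kt}(n))=O\big((kt)^{2/(d+1)}V^{(d-1)/(d+1)}\big).$$

*Proof:* The restriction of $f$ to a cell, extended by $+\infty$, is quasi-convex on $X$. By Lemma 3.2, $B^*$ contains a top-$k$ set of each $S\cap X_c$. Take the union of these sets over the cells in $Y$. Any point of $S\cap Y$ outside the union is matched or beaten by $k$ points inside it. A top-$k$ set of the union is therefore a top-$k$ set of $S\cap Y$.

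For the size, we have $|B^*|\le2^dV$. Fix $j$ and slice by the last $d-j$ coordinates, as in Lemma 3.7. Within one slice, let $T_c\subset\mathbb Z^j$ be the points contributed by cell $c$, omitting empty sets. Each $T_c$ is $k$-shallow. If $j=1$, the slice has at most $2kt$ points.

If $j\ge2$, apply Fact 2.2 to $T_c$ with dilation factor $j$. Since $T_c$ has dimension at most $j$, every binomial coefficient there is at least $1$. So $j\operatorname{conv}T_c$ contains at least $\operatorname{nvol}(T_c)$ lattice points. These dilates are disjoint, because the cells are disjoint and convex. Hence

$$\sum_c\operatorname{nvol}(T_c)\le\prod_{i\le j}(jn_i+1)\le(j+1)^jV_j.$$

Lemma 3.6 and Hölder's inequality now give

$$\sum_c|T_c|\le b_j\,(kt)^{2/(j+1)}\big((j+1)^jV_j\big)^{(j-1)/(j+1)}.$$

Multiplying by the number of slices gives $|B^*|=O(V(kt/V_j)^{2/(j+1)})$ for every $j$, as required. □

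## 5. Conclusions

When rules with equal contingency tables are identified, the $k$-border is the smallest set that contains $k$ best rules under every quasi-convex metric. A variant does the same for the metrics that are minimal at independence. For each fixed number of classes, both have worst-case size $\Theta(\Phi_k(n))$, for every $k$ and all class sizes. With two equal classes, for instance, this size grows as $k^{2/3}$ until it reaches the order of the number of possible contingency tables.

We have not determined the best constants, and we have proved only an upper bound for the cell border.

## Appendix A

We verify that the usual metrics are covered. Write $|z|=\sum_iz_i$, and let $y$ be the coordinate of the consequent class.

Support, gain and the Piatetsky-Shapiro measure are linear in $z$. The Laplace value is $(y+1)/(|z|+\kappa)$ for a constant $\kappa>0$. Its sublevel sets are given by linear inequalities, so it is quasi-convex.

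Confidence is $y/|z|$, which we set to $0$ at the origin. For $\tau>0$, its sublevel set $\{z\in X:y<\tau|z|\}\cup\{0\}$ is convex, and for $\tau\le0$ the sublevel set is empty. Lift and conviction are increasing functions of confidence, so they are quasi-convex too.

Entropy gain, gini, the chi-squared value and the cost gains all have the form

$$f(z)=\Gamma(z)+\Gamma(n-z)-\Gamma(n),$$

where $\Gamma(0)=0$ and $\Gamma(z)$ is, respectively,

$$\frac1{|D|}\sum_iz_i\log\frac{z_i}{|z|},\qquad\frac1{|D|}\sum_i\frac{z_i^2}{|z|},\qquad|D|\sum_i\frac{z_i^2}{n_i|z|},\qquad|\ell(z)|.$$

Each $\Gamma$ equals $|z|\,\varphi(z/|z|)$ for a convex function $\varphi$ on the probability simplex. It is therefore convex and positively homogeneous, and hence subadditive. So $f$ is convex, nonnegative, and zero on $\Delta$, which makes it a $\Delta$-metric for any number of classes.
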